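# Four Growth Rates for the Loss in Decentralized Adaptive Control of Markov Chains: Finite Parameter Space

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Several controllers jointly operate a finite, commonly observed Markov chain whose law depends on an identifiable parameter in a known finite set. Each controller also receives private signals, which it can convey to the others only through its controls. We assume that the supports do not depend on the parameter, every stationary law is irreducible, the optimal law is unique, the private signals have a strictly positive joint distribution, and controls with the same publicly observed effect earn the same reward. We prove that at each parameter value the least loss attainable by a uniformly good scheme is either bounded or of exact order $\log^*n$, $\log\log n$, or $\log n$. An explicit criterion decides which. All four cases occur with two controllers and one state. We construct one scheme that attains the optimal order at every parameter value, and the optimal constant in the logarithmic case.**

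## I. Introduction

Suppose that $N$ controllers operate one Markov chain. At time $t$ each of them sees the state $X_t$ and chooses its own component of the control $U_t=(U_t^1,\dots,U_t^N)$. The system emits a public output $W_t$, which determines the next state, and a private signal $Y_t^i$ for each controller $i$:

$$\mathcal P_\theta\{W_t=w,\ Y_t=y\mid X_t=x,\ U_t=u,\ \text{past}\}=P_\theta(w|x,u)\,q_\theta(y|x,u,w).\tag{1.1}$$

The parameter $\theta$ is unknown. The controllers share a reward with mean $r_\theta(X_t,U_t)$. They may agree on a scheme in advance, but afterwards they can communicate only through (1.1). If $J_n^*(\theta)$ is the best expected reward in $n$ steps when $\theta$ is known, the *loss* of a scheme is

$$L_n(\theta)=J_n^*(\theta)-E_\theta\sum_{t<n}r_\theta(X_t,U_t).\tag{1.2}$$

A scheme is *uniformly good* if $L_n(\theta)=o(n^\alpha)$ for all $\theta$ and all $\alpha>0$. We ask how slowly the loss of such a scheme can grow.

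For one controller and a finite parameter space, Agrawal, Teneketzis, and Anantharam [1] answered this question, building on Lai and Robbins [2]. Let $B(\theta)$ be the set of parameters that imitate $\theta$ under its optimal law but call for a different law. The optimal loss is bounded if $B(\theta)$ is empty, and is asymptotic to an explicit multiple of $\log n$ otherwise. The logarithmic law has since been extended to larger parameter spaces [3], [4].

The results for several controllers concern particular models. In multiplayer bandits, collisions can carry messages [5], and this allows the centralized constant to be attained [6]; see the survey [7]. Logarithmic or nearly logarithmic upper bounds are known for cooperative bandits with asymmetric information [8]. Square-root bounds are known for related episodic problems [9] and for certain linear-quadratic teams [10]. These results leave open which growth rates a team can have, and what determines them.

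A team faces a difficulty that a single controller does not. The evidence against a false hypothesis may already have been observed, but by the wrong controller, or only in the correlation between two controllers' signals. We show that, under assumptions A1)–A3) of Section II, this turns the two cases of [1] into exactly four (Theorem 4.2).

- The loss is *bounded* if anyone who notices a false hypothesis can make the objection heard while the others carry on.
- It has order $\log^*n$, the iterated logarithm, if an objection can be heard only when the team pays to ask for it, and the answer is noiseless.
- It has order $\log\log n$ if private signals must be compared, and can be published through the timing of rare deviations.
- It has order $\log n$ otherwise.

The minimax loss for a known horizon obeys the same classification. To our knowledge, neither intermediate rate was previously known to occur in this problem.

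The main difficulty is in the lower bounds. The change of measure used in [1] gives nothing when the pooled observations separate two parameters at a linear rate. We instead construct a law under which each relevant controller has exactly the experience it would have under $\theta$, while the joint law stays close to that under $\theta'$.

Several ingredients are borrowed. Couplings with prescribed marginals govern distributed testing at zero rate [11], and [12] bounds the information about a correlation that is carried by each communicated bit. Lemma 3.2 contains entropy forms of reverse hypercontractivity [13] and approximate tensorization [14]. The random tags in Lemma 3.3 were suggested by the disjointness protocol of [15]. The scheme uses pulse-position signaling [16], and alarms that spread like the discontent in [17].

Section II sets up the model and defines the four cases. Section III proves the lower bounds. Section IV constructs a scheme that meets them and compares its constant with that of [1].

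## II. The Problem

### A. The System Model

The sets $\mathcal X$, $\mathcal W$, $\mathcal U=\prod_i\mathcal U^i$, $\mathcal Y=\prod_i\mathcal Y^i$, and $\Theta$ are finite, and $|\mathcal U^i|\ge2$. The chain starts at $x_0$, and $X_{t+1}=f(W_t)$ for a known map $f$. In a *scheme*, $U^i_t$ is a function of $(W_s,Y^i_s)_{s<t}$ and of a shared random seed.

Let $\mathcal G$ be the set of stationary laws $h:\mathcal X\to\mathcal U$. Superscripts select components, so that $y^J=(y^j)_{j\in J}$ and $u^{-i}=(u^j)_{j\ne i}$. We assume the following throughout.

**A1)** The support $\mathcal W(x,u)$ of $P_\theta(\cdot|x,u)$ does not depend on $\theta$, and distinct parameters have distinct kernels (1.1). Under each $h\in\mathcal G$ the state chain is irreducible, with invariant distribution $\pi^h_\theta$ and mean reward $\mu^h(\theta)$. A unique law $g_\theta$ maximizes $\mu^h(\theta)$.

**A2)** $q_\theta(y|x,u,w)>0$ for all arguments.

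**A3)** If $P_\theta(\cdot|x,u)=P_\theta(\cdot|x,u')$, then $r_\theta(x,u)=r_\theta(x,u')$.

Assumption A1) is essentially that of [1]. Assumption A2) allows the private signals to be correlated and to depend on everyone's controls. Assumption A3) holds if the reward is publicly observed, and also if the controls are.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the horizon, and in Section III they do not depend on the scheme.

### B. Analysis of the Loss

*Lemma 2.1:* i) Under any parameter and any control rule, and given any past, the time to the next entry into a given state has a uniformly geometric tail. For some $\beta>0$, the probability of fewer than $\beta n$ visits to that state in the next $n$ steps is at most $Ce^{-cn}$.

ii) There are numbers $\Delta_\theta(x,u)\ge0$, vanishing exactly when $u=g_\theta(x)$, such that for every scheme

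$$|L_n(\theta)-G_n(\theta)|\le C,\qquad G_n(\theta):=E_\theta\sum_{t<n}\Delta_\theta(X_t,U_t).\tag{2.1}$$

Moreover,

$$P_\theta(\cdot|x,u)=P_\theta(\cdot|x,u')\ \Longrightarrow\ \Delta_\theta(x,u)=\Delta_\theta(x,u').\tag{2.2}$$

*Proof:* i) Start with the set $\{x\}$ and repeatedly adjoin the states from which every control enters the current set with positive probability. If this stopped short of $\mathcal X$, some stationary law would leave the complement closed. Hence $x$ is entered within the next $|\mathcal X|$ steps with probability at least $c$. Both claims follow.

ii) Write $\mu=\mu^{g_\theta}(\theta)$. The average-reward optimality equation [18, Ch. 8] provides a function $v$ such that

$$\Delta_\theta(x,u):=\mu+v(x)-r_\theta(x,u)-\sum_wP_\theta(w|x,u)v(f(w))$$

has minimum zero over $u$ at each $x$. Averaging gives

$$d_\theta(h):=\mu-\mu^h(\theta)=\sum_x\pi^h_\theta(x)\Delta_\theta(x,h(x)),$$

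so uniqueness of $g_\theta$ identifies the zeros. By telescoping, the expected reward of any scheme is $n\mu-G_n(\theta)+O(1)$. The team can implement $g_\theta$, which gives (2.1). Finally, (2.2) follows from A3). □

### C. Silent Coalitions

Fix $\theta$ and write $g=g_\theta$. Controller $i$ *deviates* at time $t$ if $U^i_t\ne g^i(X_t)$. Distributions computed under $\theta$ and $g$ are called *nominal*. Define two sets of controllers:

$$\begin{aligned}Z&=\{i:\ \mathcal W(x,u)\ne\mathcal W(x,u')\text{ for some }x\text{ and some }u,u'\text{ differing only at }i\},\\ V&=\{i:\ \mathcal W(x,(u^i,g^{-i}(x)))\not\subset\mathcal W(x,g(x))\text{ for some }x,u^i\}.\end{aligned}$$

A member of $Z$ can produce an unmistakable output if the others cooperate. A member of $V$ can do so while the others follow $g$. We have $V\subset Z$, and $\mathcal W(x,u)$ depends on $u$ only through $u^Z$.

Introduce an outside observer $0$, whose signal $Y^0$ is constant. Let $J$ be $\emptyset$ or $V$. A set $A$ of controllers is *$J$-silent for $\theta'$* if

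$$\text{law of }(W,Y^J,Y^j)\text{ under }(\theta',x,u)\ =\ \text{law of }(W,Y^J,Y^j)\text{ under }(\theta,x,g(x))\tag{2.3}$$

for all $x$, all $u$ that agree with $g(x)$ outside $A$, and all $j\in\{0\}\cup A^c$. Thus, whatever the members of $A$ do under $\theta'$, nobody else sees anything unusual, even when the signals $Y^J$ are published. The empty set may be silent. The set of all controllers is never silent, by (2.2) and the uniqueness of $g_{\theta'}$.

Let $\mathrm{Alt}(\theta)=\{\theta':g_{\theta'}\ne g\}$, and define

$$\begin{aligned}B_1(\theta)&=\{\theta'\in\mathrm{Alt}(\theta):\text{ some }A\text{ is }\emptyset\text{-silent for }\theta'\},\\ B_2(\theta)&=\{\theta'\in\mathrm{Alt}(\theta):\text{ some }A\text{ disjoint from }Z\text{ is }\emptyset\text{-silent for }\theta'\},\\ B_3(\theta)&=\{\theta'\in\mathrm{Alt}(\theta):\text{ some }A\text{ disjoint from }Z\text{ is }V\text{-silent for }\theta'\}.\end{aligned}\tag{2.4}$$

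The set $B(\theta)$ of [1], formed for the pooled observations, consists of the $\theta'\in\mathrm{Alt}(\theta)$ whose whole kernel under $g$ is nominal. Hence $B\subset B_3\subset B_2\subset B_1$.

The *level* $k(\theta)$ is the largest $k$ for which $B_k(\theta)$ is nonempty, and is $0$ if there is none. The corresponding rates are

$$\rho_0(n)=1,\qquad\rho_1(n)=\log^*n,\qquad\rho_2(n)=\log\log n,\qquad\rho_3(n)=\log n.\tag{2.5}$$

Here $\log^*n$ is the number of applications of $\log$ needed to bring $n$ to at most $1$.

The level is easy to compute. Start with $A=\emptyset$ and repeatedly add any $j$ that violates (2.3). If observer $0$ is ever added, no silent set exists. Otherwise the process ends at the smallest silent set.

### D. An Example With All Four Levels

Take one state, two controllers with binary controls and signals, and $\Theta=\{0,1\}$. The public output consists of a reward bit and a lamp.

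- Under $\theta=0$ the mean reward is $1/2$ at $u=(0,0)$ and $1/4$ elsewhere.
- Under $\theta=1$ it is $1/2$ when $u^2=0$, $3/4$ at $(0,1)$, and $1/4$ at $(1,1)$.

The signals are independent of the controls and of the public output. Under $\theta=0$ they are independent fair bits. We consider two choices for the lamp and two for the signals under $\theta=1$. Checking (2.3) gives the following rates at $\theta=0$.

| Signals under $\theta=1$ | Lamp shows $u^1$ ($Z=V=\{1\}$) | Lamp shows $u^1u^2$ ($Z=\{1,2\}$, $V=\emptyset$) |
|---|---|---|
| Independent, $Y^1$ has mean $2/3$, $Y^2$ is fair | bounded | $\log^*n$ |
| Both fair, equal with probability $2/3$ | $\log\log n$ | $\log n$ |

In the first row, $\{1\}$ is silent for the second lamp, and no set is silent for the first. In the second row, $\emptyset$ is $\emptyset$-silent, but a $V$-silent set exists only for the second lamp. In all four systems $B(0)$ is empty, so a single controller with the pooled observations would have bounded loss.

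## III. Lower Bounds on the Loss

Fix $\theta$ and a scheme. Let $\delta_t$ be the probability under $\theta$ that some controller deviates at time $t$. By Lemma 2.1,

$$G_n(\theta)\ge c\sum_{t<n}\delta_t.\tag{3.1}$$

When $\theta'\in B_k(\theta)$, let $A$ be a silent set as in (2.4), and put $S=A^c\ne\emptyset$. Call a step *quiet* if no member of $S$ deviates. Choose a state $x^*$ with $g(x^*)\ne g_{\theta'}(x^*)$. By (2.2) and (2.3), a quiet step at $x^*$ has gap $\Delta_{\theta'}(x^*,g(x^*))>0$. Therefore

$$G_n(\theta')\ge c\,E_{\theta'}\#\{t<n:\ X_t=x^*,\text{ step }t\text{ is quiet}\}.\tag{3.2}$$

### A. The Time Between Deviations

*Lemma 3.1:* Let $\theta'\in B_1(\theta)$. If $T-t\ge C$ and $\sum_{s=t}^{T-1}\delta_s\le1/(4N)$, then $G_T(\theta')\ge ce^{-Ct}(T-t)$.

*Proof:* Condition on the seed and on all observations before time $t$. Let $\mathcal E$ be the event that the conditional $\theta$-probability of a deviation in $[t,T)$ is at most $1/(2N)$. Then $\mathcal P_\theta(\mathcal E)\ge1/2$. Since supports do not depend on the parameter, $\mathcal P_{\theta'}(\mathcal E)\ge e^{-Ct}/2$.

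Fix a history in $\mathcal E$. Suppose that from time $t$ the controllers are fed nominal observations, regardless of their controls. This process coincides with the true process under $\theta$ until the first deviation. Hence each controller $j$ deviates in it, before time $T$, with probability at most $1/(2N)$.

Under $\theta'$, as long as the steps are quiet, the observations of each $j\in S$ have their nominal conditional distribution. So the probability that the first nonquiet step in $[t,T)$ exists and involves $j$ is at most $1/(2N)$. Summing over $j$, all these steps are quiet with probability at least $1/2$. With probability at least $1/4$ they also include $\beta(T-t)$ visits to $x^*$. Now apply (3.2). □

### B. Two Entropy Inequalities

Write $D(\cdot\|\cdot)$ for relative entropy and $\|\cdot\|$ for the $\ell^1$ norm.

*Lemma 3.2:* Consider distributions on a product of $s$ finite sets. Let $q,q_0,\dots,q_{n-1}$ have all entries at least $\eta>0$. The following hold with $C$ depending only on $s$ and $\eta$.

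a) Any marginals $\nu^1,\dots,\nu^s$ have a coupling $\nu$ with $D(\nu\|q)\le C\sum_jD(\nu^j\|q^j)$.

b) Let $Q=\bigotimes_tq_t$, and let $R$ be any distribution on sequences of length $n$. Write $R^{-j}$ for the marginal that omits coordinate $j$ at all times. Then

$$D(R\|Q)\le C\sum_j\big[D(R\|Q)-D(R^{-j}\|Q^{-j})\big].$$

*Proof:* We use Pinsker's inequality and the bound $D(\nu\|q)\le\|\nu-q\|^2/\eta$.

a) Put $z=\sum_j\|\nu^j-q^j\|$. If $z\le\eta$, take $\nu=q+\bigotimes_j\nu^j-\bigotimes_jq^j$. This is a distribution with the required marginals, and $\|\nu-q\|\le z$. If $z>\eta$, take $\nu=\bigotimes_j\nu^j$, so that $D(\nu\|q)\le\log(1/\eta)$. In both cases $D(\nu\|q)\le Cz^2$, and Pinsker's inequality finishes the proof.

b) First let $n=1$. Let $T_j$ resample coordinate $j$ from its conditional distribution under $q$. The $j$th bracket equals $D(\nu\|T_j\nu)\ge\|\nu-T_j\nu\|^2/2$. The kernel $T=T_1\cdots T_s$ preserves $q$ and has entries at least $\eta^s$, so it contracts by the factor $1-\eta^s$. Hence

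$$\eta^s\|\nu-q\|\le\|\nu-T\nu\|\le\sum_j\|\nu-T_j\nu\|.$$

This proves the case $n=1$, which can be written as $\sum_jD(\nu^{-j}\|q^{-j})\le(s-1/C)D(\nu\|q)$.

For general $n$, let $\nu_t$ be the conditional distribution under $R$ of the $t$th term given the entire past. The chain rule and convexity give

$$D(R\|Q)=\sum_tE\,D(\nu_t\|q_t),\qquad D(R^{-j}\|Q^{-j})\le\sum_tE\,D(\nu_t^{-j}\|q_t^{-j}).$$

Sum over $j$ and apply the case $n=1$. □

### C. A Change of Measure for Teams

*Lemma 3.3:* Suppose that $\theta'\in B_2(\theta)$ and $\omega_t=\log(t+2)$, or that $\theta'\in B_3(\theta)$ and $\omega_t=1$. Then for every scheme and every $n\ge1$,

$$\log n\le\log\big(1+G_n(\theta')\big)+C\Big(1+\sum_{t<n}\omega_t\delta_t\Big).\tag{3.3}$$

*Proof:* Take $J=\emptyset$ in the first case and $J=V$ in the second. Then $A$ is $J$-silent and $J\subset Z\subset S$. Put $\delta=\sum_{t<n}\delta_t$. We first treat deterministic schemes.

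Let $O_t=(W_t,Y_t^J)$. In this proof $Y_t$ denotes only the remaining signals, those indexed by $J^c$, and $Y=(Y_t)_{t<n}$. Attach a *tag* $\sigma_t$ to each step as follows.

- At a quiet step, $\sigma_t$ is an independent uniformly chosen member of $S$.
- If exactly one member $j$ of $S$ deviates, and $j\notin V$, then $\sigma_t=j$.
- Otherwise $\sigma_t$ is the vector $U_t^S$, regarded as a symbol outside $S$.

Write $\psi(\sigma|x,u)$ for this kernel, and let $\Pi=(\sigma_t,O_t)_{t<n}$. Let $P$ and $P'$ be the distributions of $(\Pi,Y)$ under $\theta$ and $\theta'$. Unmarked expectations refer to $P$.

Let $p(o|x)$ be the nominal distribution of $O_t$. Let $q_t$ be the nominal conditional distribution of $Y_t$ given $(X_t,O_t)$, taken to be uniform if $p(O_t|X_t)=0$. Define

$$\alpha_t=\begin{cases}p(O_t|X_t)/|S|,&\sigma_t\in S,\\1,&\sigma_t\notin S,\end{cases}\qquad\qquad\Gamma=E\log\frac{P(Y|\Pi)}{\prod_tq_t(Y_t)}\ge0.$$

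Both $\alpha_t$ and $q_t$ are functions of $\Pi$. If $\sigma_t\in S$, then at most one member of $Z$ deviates, and it is not in $V$. Thus $W_t\in\mathcal W(X_t,g(X_t))$, and A2) shows that $\alpha_t\ge c$ almost surely.

*Step 1: The probability of $\Pi$.* The probability $P(\Pi,Y)$ is the product of the factors $\psi(\sigma_t|X_t,U_t)\,\mathcal P_\theta(O_t,Y_t|X_t,U_t)$. Such a factor equals $\alpha_tq_t(Y_t)$ if nobody deviates. Otherwise it is at most $1\le C\alpha_tq_t(Y_t)$. Hence

$$E\log P(\Pi,Y)\le E\sum_t\log\big(\alpha_tq_t(Y_t)\big)+C\delta.\tag{3.4}$$

Since $\Gamma\ge0$, it follows that

$$E\log P(\Pi)\le E\sum_t\log\alpha_t+C\delta.\tag{3.5}$$

*Step 2: What $\Pi$ reveals about the signals.* Apply Lemma 3.2 b) conditionally on $\Pi$. This gives $\Gamma\le C\sum_{j\notin J}\Gamma_j$, where

$$\Gamma_j=E\log\frac{P(\Pi,Y)}{P(\Pi,Y^{-j})}-E\sum_t\log\frac{q_t(Y_t)}{q_t^{-j}(Y_t^{-j})}.$$

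Let $M$ be any distribution of $(\Pi,Y^{-j})$, and let $M_t$ be the conditional probability it assigns to the realized $t$th term. Since $E\log P(\Pi,Y^{-j})\ge E\log M(\Pi,Y^{-j})$, (3.4) yields

$$\Gamma_j\le C\delta+E\sum_t\log\frac{\alpha_tq_t^{-j}(Y_t^{-j})}{M_t}.\tag{3.6}$$

The past of $(\Pi,Y^{-j})$ determines all current controls except that of $j$. We may therefore define $M$ as follows. If some controller other than $j$ deviates at time $t$, draw $(\sigma_t,O_t,Y_t^{-j})$ uniformly from its finite alphabet. Otherwise do so with probability $\epsilon_t=(t+2)^{-2}$. With the remaining probability, draw $\sigma_t$ uniformly from $S$ and $(O_t,Y_t^{-j})$ from the nominal distribution.

There are four cases for the $t$th summand in (3.6).

- If nobody deviates, it is at most $-\log(1-\epsilon_t)$, which is summable.
- If someone other than $j$ deviates, it is at most $C$.
- If only $j$ deviates and $j\notin V$, then $\sigma_t\in S$ and $M_t\ge c$, so it is at most $C$.
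- If only $j$ deviates and $j\in V$, it is at most $C\log(t+2)$.

The last case cannot arise when $J=V$, because $j\notin J$. We conclude that

$$\Gamma\le C\Big(1+\sum_{t<n}\omega_t\delta_t\Big).\tag{3.7}$$

*Step 3: A new joint law.* Define a distribution $R$ of $(\Pi,Y)$. First draw all of $\Pi$ from $P$. Then draw $Y_0,Y_1,\dots$ successively. At time $t$ the scheme determines $U_t$ from the past. Let $q_t'$ be the conditional distribution of $Y_t$ given $Y^J_t$ obtained from $q_{\theta'}(\cdot|X_t,U_t,W_t)$, and let $\bar q_t$ be its marginal on $S\setminus J$. For $j\in S\setminus J$ put

$$\nu_t^j=P\big(Y_t^j\in\cdot\mid\Pi,\ (Y_s^j)_{s<t}\big).$$

Draw $Y_t^{S\setminus J}$ from the coupling $\nu_t$ of these marginals given by Lemma 3.2 a), with reference distribution $\bar q_t$. Draw $Y_t^A$ from its conditional distribution under $q'_t$.

For each $j\in S\setminus J$, the pair $(\Pi,Y^j)$ has the same distribution under $R$ as under $P$. The controls of $J$ are functions of $\Pi$. So for every $j\in S$, the joint distribution of $\Pi$ and the controls of $j$ is unchanged. In particular, the expected number of nonquiet steps under $R$ is at most $N\delta$.

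We must check that these separately plausible histories fit together. The following statements hold $P$-almost surely.

- If $\sigma_t$ is a vector, it is of the third kind in the definition of tags, it permits the output $W_t$, and $U_t^j=\sigma_t^j$ for each $j\in S$.
- If $\sigma_t=i\in S$, then each $j\in S\setminus\{i\}$ follows $g$.
- If $\sigma_t=i\in S$, then $i$ follows $g$ or lies outside $V$, and $W_t\in\mathcal W(X_t,(U_t^i,g^{-i}(X_t)))$.

Each is a conjunction of statements about $\Pi$ and a single member of $S$, so each also holds $R$-almost surely. The controls of $A$ do not affect supports. Therefore, under $R$,

$$\alpha'_t:=\psi(\sigma_t|X_t,U_t)\,\mathcal P_{\theta'}(O_t|X_t,U_t)\ge c.$$

Dividing the two path probabilities gives

$$D(R\|P')=E\log P(\Pi)-E_R\sum_t\log\alpha_t'+E_R\sum_tD(\nu_t\|\bar q_t).$$

At a quiet step, (2.3) gives $\alpha_t'=\alpha_t$, and $\bar q_t^{\,j}=q_t^j$ for each $j\in S\setminus J$. At any other step, $\log(\alpha_t/\alpha_t')$ and $D(\nu_t\|\bar q_t)$ are at most $C$. By (3.5) and Lemma 3.2 a),

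$$D(R\|P')\le C\delta+C\sum_{j\in S\setminus J}E\sum_tD(\nu_t^j\|q_t^j).$$

The $j$th term equals $E\log\big[P(Y^j|\Pi)/\prod_tq_t^j(Y_t^j)\big]$, which is at most $\Gamma$ by data processing. Hence

$$D(R\|P')\le C\Big(1+\sum_{t<n}\omega_t\delta_t\Big).\tag{3.8}$$

For a randomized scheme, make this construction for each value of the seed and average. The bound (3.8), the distribution of $\Pi$, and the bound on the number of nonquiet steps are all preserved.

*Step 4: Conclusion.* We may assume that $n\ge C$ and $\delta\le\beta n/(8N)$, since otherwise (3.3) is immediate. Let $\mathcal E$ be the event that at least $\beta n/2$ quiet steps occur at $x^*$. The state sequence has the same distribution under $R$ as under $P$. Thus Lemma 2.1 and Markov's inequality give $R(\mathcal E)\ge1/2$. By (3.2), $P'(\mathcal E)\le CG_n(\theta')/n$. Finally,

$$D(R\|P')\ge R(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2.\tag{3.9}$$

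Together with (3.8), this proves (3.3). □

### D. The Order of the Loss

*Theorem 3.1:* Let $k=k(\theta)\ge1$ and $\theta'\in B_k(\theta)$. If $3\le m_0\le n$ and a scheme satisfies $G_m(\theta')\le\sqrt m$ for $m_0\le m\le n$, then

$$L_n(\theta)\ge c\big(\rho_k(n)-\rho_k(m_0)\big)-C.\tag{3.10}$$

*Proof:* By (2.1) and (3.1) it suffices to bound $\sum_{t<n}\delta_t$. Enlarging $C$, we may assume that $m_0$ exceeds any fixed constant.

For $k=1$, put $t_0=m_0$ and $t_{l+1}=\lfloor\exp\exp t_l\rfloor$. Then $ce^{-Ct_l}(t_{l+1}-t_l)>\sqrt{t_{l+1}}$. By Lemma 3.1, each interval $[t_l,t_{l+1})$ with $t_{l+1}\le n$ contributes more than $1/(4N)$ to the sum. There are at least $(\log^*n-\log^*m_0)/2-1$ such intervals.

For $k=2$, Lemma 3.3 gives $F(m):=\sum_{t<m}\delta_t\log(t+2)\ge c\log m$ for $m_0\le m\le n$. Summation by parts gives

$$\sum_{t<n}\delta_t\ge\sum_{m=m_0}^{n-1}F(m)\Big(\frac1{\log(m+1)}-\frac1{\log(m+2)}\Big)\ge c\sum_{m=m_0}^{n-1}\frac1{m\log m}.$$

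For $k=3$, apply Lemma 3.3 with $\omega_t=1$. □

### E. The Constant in the Logarithmic Case

A *cycle* runs from $x_0$ to the next return to $x_0$. An *experiment* $e$ is a deterministic rule for the team that starts at $x_0$ and stops at $x_0$. Its stopping time $\tau$ must be determined by the public outputs and have a finite second moment under every parameter.

Let $d_e(\theta)=E_\theta\sum_{t<\tau}\Delta_\theta(X_t,U_t)$. Let $K_e(\theta,\theta')$ be the relative entropy between the distributions of its public record under $\theta$ and $\theta'$. The log-likelihood ratio of that record is at most $C\tau$ in absolute value, so it has finite variance. Both $d_e$ and $K_e$ add when experiments are concatenated. For $k(\theta)=3$ define

$$\kappa(\theta)=\inf_e\ \frac{d_e(\theta)}{\min_{\theta'\in\mathrm{Alt}(\theta)}K_e(\theta,\theta')},\tag{3.11}$$

where the infimum is over experiments with a positive denominator.

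*Theorem 3.2:* If $k(\theta)=3$, every uniformly good scheme satisfies $\liminf_n L_n(\theta)/\log n\ge\kappa(\theta)$.

*Proof:* Run the scheme for $n$ steps, finish the current cycle with $g$, and run $n$ more cycles with $g$. The cost is $G_n(\theta)$. We claim that the public relative entropy against each $\theta'\in\mathrm{Alt}(\theta)$ is at least $(1-o(1))\log n$.

If $P_{\theta'}(\cdot|x,g(x))\ne P_\theta(\cdot|x,g(x))$ for some $x$, the last $n$ cycles already give $cn$. Otherwise choose $x^*$ with $g(x^*)\ne g_{\theta'}(x^*)$. By (2.2), there are an output $w$ and a number $z$ such that

$$P_{\theta'}(w|x^*,g_{\theta'}(x^*))<z<P_\theta(w|x^*,g(x^*)).$$

Let $\mathcal E$ be the event that $\sum_{t<n}1(X_t=x^*)\,(1(W_t=w)-z)>0$. Under $\theta$, the compensator of this sum is at least $c$ times the number of visits to $x^*$, minus the number of suboptimal steps. The symmetric upper bound holds under $\theta'$. The martingale part has variance at most $n$. Lemma 2.1 and the inequalities of Markov and Chebyshev give

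$$\mathcal P_\theta(\mathcal E)\to1,\qquad\mathcal P_{\theta'}(\mathcal E)\le C(1+G_n(\theta'))/n=n^{-1+o(1)}.$$

The claim follows as in (3.9).

The seed makes this procedure a mixture of finitely many experiments. By convexity, the corresponding average of their relative entropies is also at least $(1-o(1))\log n$. Concatenating these experiments in proportions approaching the mixture weights gives $\kappa(\theta)\le(1+o(1))G_n(\theta)/\log n$. □

## IV. The Control Scheme

The team holds one hypothesis at a time. It uses the corresponding optimal law and checks the hypothesis at intervals that depend on its level. When a check fails, it moves to the next hypothesis. Every change of phase is determined by the public outputs, so the controllers remain synchronized.

### A. Preliminaries

Fix a hypothesis $\theta$, with $g=g_\theta$, and let $\theta'$ be the true parameter. The *cost* of a procedure is the expected sum of $\Delta_{\theta'}$ over its steps. Controllers follow $g$ unless stated otherwise. By Lemma 2.1, each cycle has conditional expected length at most $C$.

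*Tests.* The *$j$-view* of a cycle is the sequence $(W_t,Y_t^J,Y_t^j)$ along it. Let $\lambda^j(\theta',h)$ be its distribution under $\theta'$ and $h\in\mathcal G$. Every state occurs in a nominal cycle with positive probability. Hence $\lambda^j(\theta',h)=\lambda^j(\theta,g)$ if and only if the one-step distributions agree at every state.

Call $m$ views *normal* if their likelihood under $\lambda^j(\theta,g)$ strictly exceeds their likelihood under each different member of this finite family. For distinct distributions, $\sum\sqrt{\lambda\lambda'}<1$. Therefore, for $m$ independent views drawn from one member of the family, the verdict is wrong with probability at most $Ce^{-cm}$.

*Pulses.* Let $i\in V$, with $x$ and $u^i$ as in the definition of $V$. To send a message $l\in\{1,\dots,M\}$, controller $i$ uses $u^i$ at $x$ in the cycles numbered $l$ modulo $M$. The procedure ends after the first cycle in which an output outside $\mathcal W(x,g(x))$ appears at $x$. Everyone then reads $l$ from the cycle number. Each attempt succeeds with probability at least $c$. Under every parameter, the message is received without error, the cost is at most $C$, and the expected duration is at most $CM$.

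*Confirmations.* Let $i\in Z$. Choose $x$ and controls $u,u'$, differing only at $i$, with $\mathcal W(x,u)\not\subset\mathcal W(x,u')$. For up to $m$ cycles, the others use $u^{-i}$ at $x$. Controller $i$ uses $u'^i$ if it is *alarmed* (as defined below), and $u^i$ otherwise. The procedure ends with a *confirmation* after the first cycle in which an output in $\mathcal W(x,u)\setminus\mathcal W(x,u')$ appears at $x$. An alarmed controller never confirms. An unalarmed controller confirms with probability at least $1-e^{-cm}$, at cost at most $C$.

*Lemma 4.1:* There is an experiment $e_0$ with $K_{e_0}(\theta,\theta')>0$ for all $\theta'\ne\theta$. In particular, (3.11) is finite.

*Proof:* By concatenation it suffices to treat one $\theta'$. If the public kernels differ at $(x,u)$, run one cycle under a law $h$ with $h(x)=u$.

Otherwise $q_\theta(y|x,u,w)\ne q_{\theta'}(y|x,u,w)$ for some $x,u,y$ and $w\in\mathcal W(x,u)$. Run one cycle under a law with $h(x)=u$. Let $b^i=1$ if the cycle visits $x$ and $(W,Y^i)=(w,y^i)$ at its first visit, and let $b^i=0$ otherwise. The distribution of $b=(b^1,\dots,b^N)$ differs under the two parameters.

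Now run $N$ cycles. At the first step of the $i$th, controller $i$ makes a fixed deviation if $b^i=1$. The first outputs of these cycles have distribution $\sum_b\mathcal P(b)\bigotimes_i\nu^i_{b^i}$. The factors $\nu_0^i,\nu^i_1$ are the same under both parameters, and $\nu_0^i\ne\nu_1^i$ by (2.2). The $2^N$ tensor products are therefore linearly independent, so the public record determines the distribution of $b$. □

### B. Description of the Control Scheme

We define a *routine* for each hypothesis. A routine consists of stages and ends at its first failure. The scheme $\phi^*$ runs the routines in a fixed cyclic order, discarding all past data whenever it starts one.

**Levels $k=0,1,2$.** Put $J=V$ if $k=2$, and $J=\emptyset$ otherwise. A *check of size $m$* begins with nobody alarmed. It has $N+1$ rounds, each of the following form.

1) For each $h\in\mathcal G$, run a block of $m$ cycles. Each alarmed controller $i$ uses $h^i$, and the others use $g$.

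2) If $k=2$ and step 1) lasted more than $C_0m$ time units, the check fails. If $k=2$ and it did not, each member of $V$ publishes its signals from step 1) with $b$ pulses, each carrying at most $\lceil C_0m/b\rceil$ signals.

3) If the $0$-views of some block are not normal, the check fails. If the $j$-views of some block are not normal, controller $j$ becomes alarmed for the rest of the check.

If $k\ge1$, each member of $Z$ is then asked for a confirmation, and the check fails unless all confirm.

Choose $C_0$ so that the time limit in step 2) is exceeded with probability at most $e^{-m}$; Lemma 2.1 permits this. The integer $b$ and a constant $a>0$ are fixed in Lemma 4.2.

Stage $j$ consists of a check of size $m_j$, followed by $n_j$ cycles under $g$. The initial size $m_1$ is sufficiently large, and

$$\begin{array}{lll}k=0:&m_{j+1}=m_j+1,&n_j=0,\\ k=1:&m_{j+1}=\lceil e^{am_j/2}\rceil,&n_j=0,\\ k=2:&m_{j+1}=2m_j,&n_j=\lceil e^{am_j/4}\rceil.\end{array}\tag{4.1}$$

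**Level $3$.** Choose experiments $e_1,e_2,\dots$ such that

$$K_j:=\min_{\theta'\in\mathrm{Alt}(\theta)}K_{e_j}(\theta,\theta')\ge1,\qquad d_{e_j}(\theta)/K_j\to\kappa(\theta).$$

By listing each experiment sufficiently many times, we arrange that $K_j$, the variances under $\theta$ of the log-likelihood ratios, and the mean durations under all parameters are $O(\sqrt j)$. The stages are numbered from a sufficiently large $j_0$. Stage $j$ proceeds as follows.

1) Run $e_j$ exactly $\lceil j^4/K_j\rceil$ times. Fail unless the total public log-likelihood ratio of $\theta$ against each member of $\mathrm{Alt}(\theta)$ is at least $j^4-j^3$.

2) Run $e_0$ exactly $j$ times. Fail unless $\theta$ has strictly the largest likelihood for these public records.

3) Run $n_j=\lceil\exp(j^5/5-j^{9/2})\rceil$ cycles under $g$.

### C. Upper Bound on the Loss

For $k(\theta)\le2$, call $\theta'$ a *twin* of $\theta$ if $g_{\theta'}=g$ and $\emptyset$ is $J$-silent for $\theta'$. Each such $\theta$ is its own twin. Definition (2.3) depends on $\theta$ only through $g$ and the nominal distributions on its right side. Hence a twin satisfies $B_l(\theta')=B_l(\theta)$ for $l\le k(\theta)+1$, and has the same level as $\theta$.

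*Lemma 4.2:* Let $k=k(\theta)\le2$. There are $a>0$ and $b$ such that a check of size $m$ has the following properties.

i) If $\theta'$ is not a twin, the check passes with probability at most $Ce^{-am}$.

ii) If $\theta'$ is a twin, the check fails with probability at most $Ce^{-am}$. Its cost is at most $Cme^{-am}$ for $k=0$, and at most $C$ for $k=1,2$.

iii) Under every parameter, its expected duration is at most $Cm$ for $k\le1$, and at most $Ce^{am/4}$ for $k=2$.

*Proof:* Given the past at the start of a round, the alarmed set $A$ is fixed. The cycles of block $h$ are then independent and follow the stationary law $(h^A,g^{A^c})$. The number of tests is bounded. Thus, for some $a>0$, the following hold except with probability $Ce^{-am}$: all verdicts are correct, no time limit is exceeded, and every unalarmed controller that is asked confirms. Pulses are error-free, so $a$ does not depend on $b$.

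i) Suppose that the check passes with all verdicts correct. The alarmed set only grows, so one of the $N+1$ rounds leaves it unchanged. In that round, every block is normal for every $j\in\{0\}\cup A^c$. Hence $A$ is $J$-silent. If $k\ge1$, all of $Z$ confirmed, so $A$ is disjoint from $Z$.

Since $B_{k+1}(\theta)$ is empty, we must have $g_{\theta'}=g$. If $A$ had a member, its deviation from $g$ would leave the public distribution under $\theta'$ unchanged. This contradicts (2.2). So $A=\emptyset$, and $\theta'$ is a twin.

ii) Under a twin, all views are nominal until someone is alarmed. Outside the exceptional event, nobody is alarmed and the check passes. An alarm leads to an additional conditional cost of at most $Cm$. The only other costs come from a bounded number of pulses and confirmations, and there are none when $k=0$.

iii) Apart from the pulses, there are at most $Cm$ cycles. A pulse has expected duration at most $C|\mathcal Y|^{\lceil C_0m/b\rceil}$. Choose an integer $b>4C_0\log|\mathcal Y|/a$. □

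*Theorem 4.1:* Under $\phi^*$, $L_n(\theta)=O(\rho_{k(\theta)}(n))$ for every $\theta$. If $k(\theta)=3$, then $L_n(\theta)\le(\kappa(\theta)+o(1))\log n$.

*Proof:* We first examine one run of the routine for $\theta$ under a true parameter $\theta'$.

*Level at most $2$, and $\theta'$ is not a twin.* Stage $j+1$ is reached with probability at most $Ce^{-am_j}$. By (4.1) and Lemma 4.2 iii), its expected duration is at most $Ce^{am_j/2}$. The run has finite expected duration, and hence finite cost.

*Level at most $2$, and $\theta'$ is a twin.* The failure probabilities are summable and, with $m_1$ large, less than one. So the run continues forever with positive probability. At level $0$ its total cost is finite. At levels $1$ and $2$ each stage costs at most $C$, and a completed stage lasts at least $m_j+n_j$ steps. By (4.1), only $O(\log^*n)$ or $O(\log\log n)$ stages, respectively, begin in the first $n$ steps.

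*Level $3$, and $\theta'\in\mathrm{Alt}(\theta)$.* By Markov's inequality for the likelihood ratio, stage $l$ passes with probability at most $\exp(-l^4+l^3)$. Stage $j$ is therefore reached with probability at most $\exp(-j^5/5+O(j^4))$. Its expected duration is $O(j^{9/2}+n_j)$. The products are summable, so the cost is finite.

*Level $3$, $g_{\theta'}=g$, and $\theta'\ne\theta$.* By Lemma 4.1, stage $j$ passes with probability at most $Ce^{-cj}$. Its cost is $O(j^{9/2})$, since step 3) is free. The run ends almost surely and has finite cost.

*Level $3$, and $\theta'=\theta$.* Each sum in step 1) has mean at least $j^4$ and variance $O(j^{9/2})$. By Chebyshev's inequality and Lemma 4.1, stage $j$ fails with probability $O(j^{-3/2})$. The probability $p_j$ of reaching stage $j$ therefore decreases to a positive limit. The cost of stage $j$ is $(\kappa(\theta)+o(1))j^4$. If a stage $j>j_0$ begins in the first $n$ steps, then $n_{j-1}\le n$, so that $j^5/5\le(1+o(1))\log n$.

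Now let $\theta$ be the true parameter, and let $p>0$ be the probability that a run of its own routine never ends. The expected number of runs of each routine is at most $1/p$.

If $k(\theta)\le2$, every run has finite cost, except for routines of which $\theta$ is a twin. These have level $k(\theta)$ and cost $O(\rho_{k(\theta)}(n))$ in $n$ steps.

If $k(\theta)=3$, then $\theta$ is not a twin of any hypothesis. All other routines have finite cost, and

$$G_n(\theta)\le C+\sum_{j\ge j_0:\ j^5/5\le(1+o(1))\log n}\frac{p_j}{p}\,(\kappa(\theta)+o(1))j^4=(\kappa(\theta)+o(1))\log n.$$

In both cases (2.1) completes the proof. □

We can now state the classification.

*Theorem 4.2:* Consider the finite model of Section II-A under A1)–A3), with levels and rates given by (2.4) and (2.5).

1) The deterministic scheme $\phi^*$, which does not use the horizon, has $L_n(\theta)=O(\rho_{k(\theta)}(n))$ at every $\theta$.

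2) If $k(\theta)\ge1$, every uniformly good scheme has $\liminf_nL_n(\theta)/\rho_{k(\theta)}(n)>0$.

3) If $k(\theta)=3$, then $0<\kappa(\theta)<\infty$, and $\phi^*$ has $L_n(\theta)\sim\kappa(\theta)\log n$. No uniformly good scheme has a smaller constant.

4) Let $k=\max_\theta k(\theta)$. The minimax loss $\inf\max_\theta L_n(\theta)$, over all schemes and allowing dependence on $n$, is bounded if $k=0$ and has exact order $\rho_k(n)$ otherwise.

*Proof:* Part 1) is Theorem 4.1. Part 2) is Theorem 3.1 with $m_0$ fixed. For 3), combine Theorems 3.2 and 4.1 with Lemma 4.1; positivity of $\kappa(\theta)$ follows by applying 2) to $\phi^*$.

The upper bound in 4) is attained by $\phi^*$. For the lower bound, take $\theta$ of level $k\ge1$ and $\theta'\in B_k(\theta)$. Either $G_n(\theta')>\rho_k(n)$, or Theorem 3.1 applies with $m_0=\lceil\rho_k(n)^2\rceil+3$. Since $\rho_k(m_0)=o(\rho_k(n))$, the bound follows. □

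### D. Comparison With a Single Controller

Let $I^h(\theta,\theta')$ be the one-step relative entropy between the full kernels (1.1) under $h$, averaged over $\pi^h_\theta$. The constant of [1] for the pooled observations is

$$\kappa_0(\theta)=\min\Big\{\sum_h\eta_hd_\theta(h):\ \eta\ge0,\ \sum_h\eta_hI^h(\theta,\theta')\ge1\ \text{ for all }\theta'\in B(\theta)\Big\}.\tag{4.2}$$

The last entry in the table of Section II-D has $\kappa>\kappa_0=0$. The next theorem gives conditions for equality.

*Theorem 4.3:* Let $k(\theta)=3$. Then $\kappa(\theta)\ge\kappa_0(\theta)$. Equality holds if, under every parameter:

a) the signals $Y^i$, $i\notin V$, are conditionally independent given $(X,U,W,Y^V)$; and

b) each $i\notin V$ can change the distribution of $W$ at some state while the others follow $g_\theta$.

In particular, equality holds whenever the controls are publicly observed, however the signals are correlated.

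*Proof:* An experiment starts and ends at $x_0$, so its expected state-control counts under $\theta$ satisfy the balance equations. Every nonnegative solution of these equations has the form $\sum_h\eta_h\pi_\theta^h(x)1(h(x)=u)$ with $\eta\ge0$ [18, Sec. 8.8]. Then $d_e=\sum_h\eta_hd_\theta(h)$, and data processing gives $K_e\le\sum_h\eta_hI^h$. Thus $\kappa\ge\kappa_0$.

For the converse, take $\eta$ optimal in (4.2). Increase $\eta_g$, at no cost, until the constraints hold on all of $\mathrm{Alt}(\theta)$. Let $T^h$ be the mean cycle length under $\theta$ and $h$, and run $\lceil m\eta_h/T^h\rceil$ cycles under each $h$. This costs $\kappa_0m+O(1)$. The pooled log-likelihood ratio against each alternative has mean at least $m$. The members of $V$ then publish their signals, using pulses that carry up to $m$ signals each, at cost $O(1)$.

By a), each log-likelihood ratio is the sum of a publicly known term and one term known to each $i\notin V$. Each term has variance $O(m)$. Call a term *low* if it is more than $m^{2/3}$ below its mean under $\theta$. A controller is alarmed if one of its terms is low.

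For each $i\notin V$ and each $h\in\mathcal G$, run $\lceil m^{5/4}\rceil$ further cycles. In them, $i$ uses $h^i$ if it is alarmed, and otherwise everyone follows $g$. Under $\theta$ an alarm has probability $O(m^{-1/3})$, so these blocks cost $o(m)$. Test the public outputs of each block for normality.

Let $\mathcal E$ be the public event that no public term is low and all blocks are normal. Then $\mathcal P_\theta(\mathcal E)\to1$. Under an alternative $\theta'$, Markov's inequality bounds the probability that no term is low by $\exp(-m+(N+1)m^{2/3})$. If some controller is alarmed, b) shows that one of its blocks has a nonnominal public distribution. That block passes with probability at most $C\exp(-cm^{5/4})$. Hence $\mathcal P_{\theta'}(\mathcal E)\le e^{-(1-o(1))m}$. As in (3.9), $K_e(\theta,\theta')\ge(1-o(1))m$. Letting $m\to\infty$ gives $\kappa\le\kappa_0$. □

## V. Conclusions

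For teams satisfying A1)–A3), the optimal loss at each parameter value has one of four orders, and the silent coalitions determine which. With one controller whose control is included in the public output, the sets $B_1$, $B_2$, and $B_3$ all equal $B$. The two cases of [1] and their constant are then recovered. The two intermediate rates arise only where a single controller with the pooled observations would have bounded loss, so they measure the cost of communication alone.

We have not determined the constants in front of $\log^*n$ and $\log\log n$. Outside the conditions of Theorem 4.3, $\kappa(\theta)$ is given only by the variational formula (3.11). The proofs use a common state, positive private noise, and assumption A3). Whether other rates appear without these assumptions remains open.
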